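# A disturbance topology criterion for exact finite-data identification in generic networks with reduced rank noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dynamic network has fewer noise sources than nodes, its signals obey noise-free relations, and in known examples some parameters can be estimated without variance. We determine for which modules this happens and how many samples it takes. We consider Box Jenkins networks in which every node is measured and disturbed. The modules are strictly proper, all transfer functions have known orders and free poles, the initial conditions are unknown, and the parameter values are generic. A path condition on the disturbance topology singles out the redundant nodes. A finite record fixes all transfer functions that enter these nodes up to finitely many candidates, for every network topology, with or without excitation. Once the record is long enough, iterated linear least squares turns any strongly consistent estimate of them into their exact values. No other parameter can be estimated exactly. We find the minimal record length exactly when one noise source is missing, and within a logarithmic factor in general. If all nodes are randomly excited, one sample beyond our upper bound makes the modules entering redundant nodes unique, even among models with other disturbance topologies of no greater complexity.

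## 1 Introduction

A dynamic network describes measured node signals that are linked by linear dynamic modules and driven by excitation and noise [15]. In a large network a few physical causes often disturb many nodes. The number $p$ of noise sources can then be smaller than the number $L$ of nodes. Three questions arise for such reduced rank noise: whether the network is identifiable, how it can be estimated, and how accurate the estimates can be.

Identifiability under reduced rank noise is treated in [10,16], and generic identifiability in [11,12]. Estimation is addressed by the joint direct method of Weerts, Van den Hof and Dankers [17], and by the multi-step least squares method of Fonken, Ramaswamy and Van den Hof [9]. The latter first detects the disturbance topology, that is, the noise rank and the zero pattern of the noise model. It then fits a Box Jenkins (BJ) model to every entry. Reduced variance is one of its aims, and its theoretical analysis concerns consistency.

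This paper addresses the third question. Spatial noise correlation is known to lower the variance [7]. In [17] a Cramér-Rao bound for reduced rank noise is derived, and a two-node example shows that estimates can even be free of variance. Cao, Picci and Lindquist [4] fit the deterministic relation inside a low rank process by least squares. That relation mixes the modules and noise filters of a network, however. These results give no graph condition that tells which individual modules are free of variance, and no required record length.

Exact identification from finite data is understood in other settings. These include finite impulse response channels with one unknown input [18], noise-free one-shot identification [2], and noise-free unstructured linear systems [3]. In the last case the shortest experiment grows with the number of inputs and the state dimension.

Our objective is to classify all parameters of a BJ network. We assume that all nodes are measured and disturbed, that the modules are strictly proper, that every entry has a known order and free poles, and that the parameter values are generic. We call a node redundant if its disturbance is a filtered combination of the other disturbances. This property can be read from the disturbance topology. We obtain the following results.

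- A finite record fixes every transfer function entering a redundant node, up to finitely many candidates. No other parameter can be estimated exactly. The network topology and the excitation play no role in this division.
- The minimal record length is bounded by a partition of the disturbance graph into trees. The bound is exact for $p=L-1$ and tight within a factor $\frac32(1+\ln(L-p))$ in general.
- With random excitation on all nodes, one sample beyond this bound makes the modules entering redundant nodes unique. This also holds when the disturbance topology is unknown and the least complex exact fit is selected.

In particular, one missing noise source can suffice for the first result to cover the whole network. For the six-node structure of [9] with generic coefficients, seven of the eight modules are fixed up to finitely many candidates by 37 samples, and uniquely by 38 samples under full excitation.

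Section 2 defines the network setup and Section 3 introduces the graph notions. Section 4 presents the estimation algorithm, and Section 5 the main results. Examples follow in Section 6 and conclusions in Section 7. The proofs are in the Appendix.

## 2 Dynamic networks

As in [9,17], we consider
$$w=G^0w+u+H^0e,\qquad w(t)\in\mathbb R^L,\quad e(t)\in\mathbb R^p,\quad 1\le p<L. \tag{1}$$
The node signals $w$ are measured and the noise $e$ is not. The signal $u=R^0r$ is the known contribution of the external excitation $r$, and it may be zero. An *entry* is an element of $G$ or $H$ that is not fixed to zero. The entries of $G$ are the modules, and those of $H$ are the noise filters.

**Assumption 1.** The network belongs to a model set with the following properties.

a. $G$ has zero diagonal and is strictly proper. The nodes are ordered such that $H=\begin{bmatrix}H_a\\H_b\end{bmatrix}$, with $H_a$ square and $H_a(\infty)=I$.

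b. Every entry $\alpha$ has a given order $n_\alpha\ge1$ and the form
$$g_\alpha(z)=d_\alpha+\frac{b_\alpha(z)}{f_\alpha(z)},\qquad f_\alpha\text{ monic},\quad \deg b_\alpha<\deg f_\alpha=n_\alpha. \tag{2}$$
The $2n_\alpha$ coefficients of $b_\alpha$ and $f_\alpha$ are independent parameters. In $G$ and $H_a$, the term $d_\alpha$ is fixed by (a). In $H_b$ it is either zero or a further parameter.

c. Every row of $H$ contains an entry.

This is the BJ structure of [9] with equal numerator and denominator orders, where the feedthrough of $H_b$ is estimated as well. The parameters are collected in $\theta$, with true value $\theta^0$.

A *record* consists of $w(t)$ and $u(t)$ for $t=0,\dots,N-1$. We identify a signal $v$ with the series $\sum_{t\ge0}v(t)z^{-t}$, and write $\equiv$ for equality of the first $N$ coefficients. Including initial conditions, row $j$ of (1) reads
$$w_j\equiv u_j+\sum_{\alpha\text{ in row }j}\Big(g_\alpha v_\alpha+\frac{z\,\xi_\alpha}{f_\alpha}\Big). \tag{3}$$
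Here $v_\alpha=w_l$ for the module $G_{jl}$, and $v_\alpha=e_s$ for the filter $H_{js}$. The polynomial $\xi_\alpha$, of degree less than $n_\alpha$, is the unknown initial state of the entry. A parameter $\theta$ *explains* the record if (3) holds in all rows for some $\xi$ and $e$.

**Assumption 2.** The sequence $u$ is given, and for every $N$ the vector $(\xi,e(0),\dots,e(N-1))$ has a probability density.

This covers a stable network in steady state, if $e$ is i.i.d. with a density and the state is reachable from $e$.

A statement holds *generically* if, for Lebesgue almost every $\theta^0$, it holds with probability one. By Fubini's theorem this is the case whenever it fails only on a null set of triples $(\theta,\xi,e)$.

The next assumption is used only for statements on convergence rates.

**Assumption 3.** The noise $e$ is zero-mean white Gaussian with covariance $\Lambda>0$. The state $\xi$ is Gaussian and independent of $e$, with a mean and a nonsingular covariance that are smooth in $\theta$. The signal $u$ is bounded. At $\theta^0$, none of $f_\alpha$, $\det(I-G)$ and $\det H_a$ vanishes in $|z|\ge1$.

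## 3 Redundancy in the disturbance topology

### 3.1 Redundant nodes

The *disturbance graph* has nodes $1,\dots,L$ and an arc $s\to j$ for every noise filter $H_{js}$ with $j\ne s$. The nodes $p+1,\dots,L$ have no outgoing arcs and are called *terminal*.

**Definition 1.** A node is *redundant* if it is terminal or has a directed path to a terminal node. We write $\mathcal J$ for the set of redundant nodes, $\mathcal I$ for its complement, and $\mathcal S=\mathcal J\cap\{1,\dots,p\}$.

To explain the name, consider
$$K=\begin{bmatrix}-H_bH_a^{-1}&I\end{bmatrix},$$
whose rows span the left kernel of $H$.

**Lemma 1.** The column $K_j$ is zero for $j\in\mathcal I$. For almost all $\theta$, the columns $K_j$ with $j\in\mathcal J$ are nonzero, and none is a constant multiple of another.

**Proof:** See Appendix A.

So the redundant nodes are those whose disturbance occurs in a noise-free relation. We split $\theta$ into $\theta_{\mathcal J}$ and $\theta_{\mathcal I}$ according to the row of each entry, and likewise $\xi$.

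The rows in $\mathcal J$ contain only the sources $e_{\mathcal S}$. The rows in $\mathcal I$ can always be solved for $e_{\mathcal I}$, because the corresponding diagonal block $H_{\mathcal I\mathcal I}$ is monic. Hence only $\theta_{\mathcal J}$ determines whether $\theta$ explains a record.

Let $\Theta_N$ be the set of values of $\theta_{\mathcal J}$ that explain the record. It contains $\theta^0_{\mathcal J}$, and $\Theta_{N+1}\subseteq\Theta_N$. We define $N_{\min}$ as the least $N$ for which $\Theta_N$ is generically finite.

### 3.2 Forests and bottlenecks

Let $n_j$ be the sum of the orders in row $j$. The number of parameters and initial states in that row is
$$m_j=3n_j+\text{(number of free feedthrough terms in row }j).$$
For a set $\mathcal A$ of nodes, $n(\mathcal A)$ and $m(\mathcal A)$ denote the sums over $\mathcal A$.

A *forest* selects one arc $s\to\pi(s)$ for each $s\in\mathcal S$, such that the selected arcs lead from every $s$ to a terminal node. It partitions $\mathcal J$ into $L-p$ trees, each rooted at a terminal node. We set
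$$N_F=\min_{\text{forests}}\ \max_{\text{trees }\mathcal T}\ m(\mathcal T).$$

For nonempty $\mathcal A\subseteq\mathcal J$, let $\partial\mathcal A$ consist of the nodes of $\mathcal A$ that are terminal or have an arc to $\mathcal J\setminus\mathcal A$. We set
$$\rho=\max_{\mathcal A}\frac{m(\mathcal A)}{|\partial\mathcal A|}.$$
Every tree that meets $\mathcal A$ also meets $\partial\mathcal A$, so $\rho\le N_F\le m(\mathcal J)$.

## 4 Estimating the entries of redundant nodes

The constrained criterion of [17] imposes the noise-free relations under zero initial conditions. Here the initial states and the noise samples are estimated together with the parameters. Let
$$x=(\theta_{\mathcal J},\nu),\qquad \nu=(\xi_{\mathcal J},e_{\mathcal S}(0),\dots,e_{\mathcal S}(N-1)).$$
Let $\varepsilon_N(x)\in\mathbb R^{|\mathcal J|N}$ be the right side minus the left side of (3), for the rows in $\mathcal J$, with the measured record inserted. This residual is affine in $\nu$ and vanishes at the true value $x^0$. Its Jacobian is denoted by $D_N(x)$.

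**Algorithm 1.**

*Inputs:* the model set, a record, and a window length $N_0\ge N_F$.

*Output:* an estimate of $\theta_{\mathcal J}$.

1. Compute a preliminary estimate $\hat\theta_{\mathcal J}$ from the whole record, for instance with [9] or [17] under their respective conditions.
2. On the first $N_0$ samples, minimize $\|\varepsilon_{N_0}(\hat\theta_{\mathcal J},\nu)\|$ over $\nu$. With the minimizer $\hat\nu$, set $x^{[0]}=(\hat\theta_{\mathcal J},\hat\nu)$.
3. Iterate $x^{[i+1]}=x^{[i]}-D_{N_0}(x^{[i]})^\dagger\,\varepsilon_{N_0}(x^{[i]})$, where $\dagger$ is the pseudo-inverse. Return the $\theta_{\mathcal J}$ part of the limit.

Step 3 is the classical Gauss-Newton iteration. Steps 2 and 3 solve only linear least squares problems, whose size does not depend on the total record length.

## 5 Theoretical analyses

The analysis rests on the following rank property.

**Proposition 1.** Under Assumptions 1 and 2, $D_N(x^0)$ generically has full column rank for $N\ge N_F$. Its columns belonging to $\nu$ are generically independent for $N\ge N_F-1$.

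**Proof:** See Appendix B.

The proof specializes the network to a forest. Sundaram and Hadjicostis [13] used this device to bound the observability index of a structured system. In our problem the system is unknown, so the parameters of the removed entries must remain identifiable as well.

### 5.1 Which parameters can be estimated exactly

An estimator is a Borel function of the record.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\gamma$ be a vector with $\gamma_{\mathcal I}\neq0$.

1. For $N\ge N_F$, the set $\Theta_N$ is generically finite.
2. For every $N$, any given estimator of $\gamma^\top\theta$ generically differs from $\gamma^\top\theta^0$.
3. Suppose that Assumption 3 also holds. Let $\theta^N$ be $\theta^0$ with $\gamma_{\mathcal I}/\sqrt N$ added to $\theta^0_{\mathcal I}$. There is a $\kappa>0$ such that, for all large $N$, every estimator $\hat\phi$ satisfies
$$\max_{\theta\in\{\theta^0,\theta^N\}}\mathbb P_\theta\Big(|\hat\phi-\gamma^\top\theta|\ge\frac{\|\gamma_{\mathcal I}\|^2}{2\sqrt N}\Big)\ge\kappa.$$

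**Proof:** See Appendix C.

Statement 1 needs no excitation. This agrees with the necessary conditions for identifiability in [16], since those concern entries of unrestricted order.

**Remark 1.** Free poles are essential. Suppose that $H$ is constant and that $G=G_1z^{-1}$, with all off-diagonal gains free. Then $G_1$ and $G_1+HX$ explain the same records whenever the constant matrix $HX$ has zero diagonal. For $p\ge2$ this leaves a continuum of models.

### 5.2 Minimal record length

**Theorem 2.** Under Assumptions 1 and 2,
$$\tfrac23\rho\ \le\ N_{\min}\ \le\ N_F\ \le\ \big(1+\ln(L-p)\big)\rho. \tag{4}$$
If $N_F=\lceil\rho\rceil$, then $N_{\min}=N_F$. In particular,
$$N_{\min}=m(\mathcal J)\qquad\text{if }p=L-1.$$
For $N<N_{\min}$, any given estimator generically differs from $\theta^0_{\mathcal J}$.

**Proof:** See Appendix C.

If $\mathcal J$ can be partitioned into trees with bounded $m(\mathcal T)$, the required record length is bounded independently of the size of the network. Section 6.2 shows that an upper bound on $N_{\min}$ in terms of $\rho$ must contain a logarithmic factor.

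### 5.3 Uniqueness with unknown disturbance topology

The set $\Theta_N$ can have several elements for all $N$. Take $L=2$, $p=1$, $u=0$ and $G_{12}=0$. Let $G_{21}$, $H_{11}$ and $H_{21}$ be of first order, with $H_{21}$ strictly proper. Up to initial conditions, the noise-free relation is
$$w_2=(G_{21}+H_{21}/H_{11})\,w_1.$$
Any of its three partial fractions can serve as $G_{21}$.

Full excitation removes this ambiguity from the modules. Define the *complexity* of a model set as $pN+m(\mathcal J)$. A *competing model set* satisfies the structural conditions of Assumption 1 after some reordering of the nodes, and has the same network topology and module orders. Its noise rank, disturbance topology and filter orders are arbitrary.

**Theorem 3.** Let Assumption 1 hold and let $N\ge N_F+1$. Suppose that $u=r$, and that $\xi$ and the first $N$ samples of $e$ and $r$ have a joint density. Then generically the following holds. If a model $(\tilde G,\tilde H)$ explains the record and belongs to a competing model set of no greater complexity than the true one, then
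$$\tilde G_{jl}=G^0_{jl}\qquad\text{for all }j\in\mathcal J\text{ and all }l.$$

**Proof:** See Appendix D.

The true model set is one of the competitors. Hence every exact fit of least complexity returns these modules without error, and no preliminary estimate is involved. We do not claim that this fit can be computed efficiently.

### 5.4 Convergence of Algorithm 1

**Proposition 2.** Let Assumptions 1 and 2 hold and fix $N_0\ge N_F$. Generically there are a neighborhood of $\theta^0_{\mathcal J}$ and a constant $C$, independent of the total record length, such that every preliminary estimate in that neighborhood gives
$$\|x^{[i]}-x^0\|\le C\,2^{-2^i}.$$
If the preliminary estimator is strongly consistent, Algorithm 1 therefore generically returns $\theta^0_{\mathcal J}$ for all sufficiently long records. If the first $N_0$ samples are perturbed by a sufficiently small vector $\eta$, the iterates converge to a point within $O(\|\eta\|)$ of $x^0$.

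**Proof:** See Appendix E.

### 5.5 Nearly reduced rank noise

In practice the rank is reduced only approximately. The division into $\mathcal J$ and $\mathcal I$ then appears in the size of the variance.

**Proposition 3.** Let Assumptions 1 and 3 hold, with $u$ quasi-stationary. Add independent white Gaussian noise of variance $\sigma^2\in(0,1]$ to the disturbance of each terminal node. Let $M_\sigma$ be the asymptotic Fisher information per sample for $\theta$. For almost all such $\theta^0$ there are $C_1,C_2>0$, independent of $\sigma$, such that
$$\delta\theta^\top M_\sigma\delta\theta\ge\frac{C_1}{\sigma^2}\|\delta\theta_{\mathcal J}\|^2\quad\text{for all }\delta\theta,$$
$$\delta\theta^\top M_\sigma\delta\theta\le C_2\|\delta\theta\|^2\quad\text{if }\delta\theta_{\mathcal J}=0.$$

**Proof:** See Appendix E.

Whenever $M_\sigma$ is invertible, the asymptotic Cramér-Rao bound is thus at most $\sigma^2I/(C_1N)$ for $\theta_{\mathcal J}$, and at least $I/(C_2N)$ for $\theta_{\mathcal I}$.

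## 6 Examples

### 6.1 A six-node network

The network simulated in [9] has $L=6$ and $p=4$. Its second-order modules are
$$G_{14},\ G_{25},\ G_{31},\ G_{35},\ G_{42},\ G_{51},\ G_{56},\ G_{63}.$$
Its disturbance graph has the arcs
$$4\to1,\quad 2\to3,\quad 2\to4,\quad 2\to5,\quad 2\to6,\quad 3\to5,\quad 4\to6.$$
The filter $H_{64}$ has order two and the others have order one. The filters $H_{53}$ and $H_{62}$ have a feedthrough term.

Node 1 has no outgoing arc, so $\mathcal J=\{2,\dots,6\}$. The numbers of unknowns are
$$(m_2,\dots,m_6)=(9,18,12,19,16).$$
The trees $\{3,5\}$ and $\{2,4,6\}$ both have $m(\mathcal T)=37$, and $\rho\ge m(\mathcal J)/2=37$. Hence $N_{\min}=37$.

For generic coefficients, 37 samples thus fix seven modules and nine noise filters up to finitely many candidates, and 36 samples do not. With $R^0=I$ and random excitation, 38 samples fix the seven modules uniquely. The entries $G_{14}$, $H_{11}$ and $H_{14}$ cannot be estimated exactly from any record. For comparison, the simulations in [9] use up to 50000 samples. Our statement concerns almost all coefficients for this structure, and does not certify the particular values used there.

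### 6.2 The logarithmic factor

Let there be no modules, and let the disturbance graph be a complete binary tree of depth $h$. Its arcs point away from node 1, and its $2^h=L-p$ leaves are the terminal nodes. All filters have order one, and the off-diagonal filters are strictly proper.

Here $m_j\le6$. Every node in $\mathcal A\setminus\partial\mathcal A$ has both children in $\mathcal A$. Hence $|\partial\mathcal A|\ge|\mathcal A|/2$ and $\rho\le12$.

Now change $H_{11}$ arbitrarily and solve the first $p$ rows of (3) again for $e$. A source at depth $i$ changes only from time $i$ onward, so the terminal rows still hold at all times $t<h$. Therefore $N_{\min}>\log_2(L-p)$, although $\rho$ is bounded.

## 7 Conclusions

For generic BJ networks with free poles, in which all nodes are measured and disturbed, the disturbance topology alone decides which parameters a finite record fixes up to finitely many candidates. They are the parameters of the entries into redundant nodes. A tree partition of the disturbance graph bounds the required record length, and least squares iterations turn a strongly consistent estimate into the exact values. Under full excitation the corresponding modules are unique, also when the disturbance topology is selected by least complexity.

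The exact value of $N_{\min}$ remains open when $N_F>\lceil\rho\rceil$. We have also not quantified the conditioning of $D_{N_0}$, which may call for windows well beyond $N_F$ in numerical work.

## Appendix A: A forest network and the proof of Lemma 1

Fix a forest that attains $N_F$. We construct a special parameter $\theta^*$. The following entries are *kept*:

- $H_{ss}$ for $s\le p$;
- $H_{\pi(s)s}$ for $s\in\mathcal S$;
- all noise filters in the row of a tree that consists of a single node.

All other entries, including all modules, are *removed*. They get $b_\alpha=0$ and $d_\alpha=0$, but retain a denominator. By Assumption 1c, every row of $H$ has a kept entry.

Write a kept entry as $c_\alpha/f_\alpha$ with $c_\alpha\ne0$. The diagonal numerator $c_{ss}$ has the same degree as $f_{ss}$. Choose the coefficients such that all $f_\alpha$ and all $c_\alpha$ have simple roots, and no two of them have a common root.

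For a tree $\mathcal T$, define a row vector $k$, supported on $\mathcal T$, by
$$k_{\rm root}=1,\qquad k_s=-k_{\pi(s)}\frac{H_{\pi(s)s}}{H_{ss}}. \tag{A.1}$$
Its components on $\mathcal T$ are proper and nonzero. If $\mathcal T$ has more than one node, then $kH=0$.

**Lemma 2.** At $\theta^*$, let $\delta G$ and $\delta H$ have the zero patterns of $G$ and $H$. Let their entries be $\delta d_\alpha+q_\alpha/f_\alpha^2$, where $\deg q_\alpha<2n_\alpha$, and $\delta d_\alpha=0$ unless $d_\alpha$ is a parameter. If
$$k(\delta G\,H+\delta H)=0, \tag{A.2}$$
then the rows of $\delta G$ and $\delta H$ in $\mathcal T$ are zero.

*Proof.* Let $\alpha$ be a removed entry in a row $j\in\mathcal T$, and let $\lambda$ be a root of $f_\alpha$. At $\lambda$, both $k$ and $H$ are finite, $k_j$ is nonzero, and no row of $H$ vanishes. Only the term of (A.2) that belongs to $\alpha$ can have a pole at $\lambda$. Hence $q_\alpha/f_\alpha^2$ has no poles, and $q_\alpha=0$.

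So the rows of $\delta G$ in $\mathcal T$ vanish, and $k\,\delta H=0$. Within $\mathcal T$, only the root row can have $\delta d_\alpha\ne0$. Evaluation at $z=\infty$ shows that these terms vanish too.

For a single-node tree, $k\,\delta H=0$ is the claim. For any other tree, column $s$ gives
$$\frac{\delta H_{ss}}{H_{ss}}=\frac{\delta H_{\pi(s)s}}{H_{\pi(s)s}}$$
for each non-root node $s\in\mathcal T$. The two sides cannot have a common finite pole, so both are polynomials. The left side vanishes at infinity, so both are zero. ∎

**Proof of Lemma 1.** The columns of $KH=0$ in $\mathcal I$ give $K_{\mathcal I}H_{\mathcal I\mathcal I}=0$, so $K_{\mathcal I}=0$.

The series coefficients of $K$ are polynomials in $\theta$. It therefore suffices to verify the other claims at $\theta^*$. The terminal columns of $K$ are distinct unit vectors. A node $j\in\mathcal S$ lies in a tree whose vector $k$ is in the row space of $K$, so $K_j\neq0$.

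Suppose that $K_j$ is a constant multiple of $K_{j'}$, with $j\in\mathcal S$ and $j'\ne j$. Then $j'$ lies in the same tree, and $k_j/k_{j'}$ is constant. By (A.1), however, this ratio has a zero or a pole at the roots of some $c_{ss}$. ∎

## Appendix B: Proof of Proposition 1

For fixed $u$, the matrix $D_N(x^0)$ is polynomial in $(\theta^0,\xi,e)$. It suffices to find one point at which the stated columns are independent. Row $j$ of $D_N\,\delta x$ consists of the first $N$ coefficients of
$$\sum_{\alpha\text{ in row }j}\Big(\delta g_\alpha v_\alpha-\frac{z\,\xi_\alpha\delta f_\alpha}{f_\alpha^2}+\frac{z\,\delta\xi_\alpha}{f_\alpha}\Big)+\sum_{s\in\mathcal S}H_{js}\delta e_s. \tag{B.1}$$

Take $\theta=\theta^*$. For each tree $\mathcal T$, let $B$ be the block with the rows in $\mathcal T$ and the columns for $\theta_{\mathcal T}$, $\xi_{\mathcal T}$ and $e_{\mathcal T\cap\mathcal S}$. When the single-node trees are ordered last, $D_N$ is block triangular with these diagonal blocks. So it suffices to treat one block.

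The block is an affine function $B(\zeta)=B_0+B_1(\zeta)$ of $\zeta=(\xi,e)$. Its linear part $B_1$ consists of the first two terms in (B.1), with the signals computed for $u=0$. Choose $\zeta^*$ such that every block has its maximal rank over $\zeta$, and every $\xi_\alpha$ is coprime with $f_\alpha$.

Let $N\ge N_F$, and suppose that $B(\zeta^*)\delta x=0$ with $\delta x\ne0$. The block has $|\mathcal T|N$ rows and $(|\mathcal T|-1)N+m(\mathcal T)\le|\mathcal T|N$ columns. Hence there is also a row vector $y\ne0$ with $yB(\zeta^*)=0$. We reach a contradiction in three steps:

1. Describe $y$.
2. Show that all $\delta g_\alpha$ vanish.
3. Show that the rest of $\delta x$ vanishes.

### B.1 Step 1: the left kernel

We use the following elementary fact.

(F) A strictly proper rational function with denominator degree at most $n$ is zero if its coefficients of $z^{-1},\dots,z^{-n}$ are zero.

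Write the part of $y$ in row $j$ as the polynomial $y_j(z)=\sum_{t<N}y_j(t)z^t$. The pairing $\langle y_j,v\rangle=\sum_{t<N}y_j(t)v(t)$ is then the constant term of $y_jv$.

Apply (F) to the strictly proper part of $y_j/f_\alpha$. It shows that $y$ annihilates the columns for $\xi_\alpha$ exactly when $f_\alpha$ divides $y_j$. In that case $y_jg_\alpha$ is a polynomial of degree less than $N$. Consequently, at any $\theta$, annihilation of the state columns and of the columns for $e_s$ means that
$$f_\alpha\mid y_j\ \text{ for all }\alpha\text{ in row }j,\qquad \sum_jy_jH_{js}=0. \tag{B.2}$$
For the block $B$, this gives $y=y_{\rm root}k$ with $y_{\rm root}\ne0$.

### B.2 Step 2: the transfer functions

Since the rank at $\zeta^*$ is maximal,
$$yB_1(\zeta)\,\delta x=0\qquad\text{for all }\zeta. \tag{B.3}$$
Otherwise $B(\zeta^*)+\epsilon B_1(\zeta)$ would have a larger rank for small $\epsilon\ne0$. This argument goes back to Flanders [8]. By linearity, (B.3) also holds for complex $\zeta$.

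We insert an exponential trajectory. Let $\lambda\in\mathbb C$ not be a root of any $f_\alpha$. If an entry has the input $v_\alpha=az/(z-\lambda)$, choose
$$\xi_\alpha(z)=a\,f_\alpha(z)\,\frac{g_\alpha(\lambda)-g_\alpha(z)}{z-\lambda}.$$
This is a polynomial of degree less than $n_\alpha$, and
$$g_\alpha v_\alpha+\frac{z\,\xi_\alpha}{f_\alpha}=g_\alpha(\lambda)v_\alpha.$$
Differentiate this identity with respect to the parameters of the entry, keeping $v_\alpha$ fixed. The result is
$$\delta g_\alpha v_\alpha-\frac{z\,\xi_\alpha\delta f_\alpha}{f_\alpha^2}=\delta g_\alpha(\lambda)v_\alpha-\frac{z\,\xi'_\alpha}{f_\alpha},$$
with a polynomial $\xi'_\alpha$ of degree less than $n_\alpha$. By (B.2), $y$ annihilates the last term.

Now take $e(t)=\lambda^t\bar e$ with $\bar e\in\mathbb C^p$, together with these initial states. For $G=0$ and $u=0$ we get $w(t)=\lambda^tH(\lambda)\bar e$. Since $\langle y_j,z/(z-\lambda)\rangle=y_j(\lambda)$, equation (B.3) becomes
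$$y(\lambda)\big(\delta G(\lambda)H(\lambda)+\delta H(\lambda)\big)\bar e=0.$$
This holds for all $\bar e$ and all but finitely many $\lambda$, which proves (A.2). By Lemma 2, $\delta g_\alpha=0$ for all entries in the rows of $\mathcal T$.

For a kept entry, $b_\alpha$ and $f_\alpha$ are coprime, so $\delta d_\alpha$, $\delta b_\alpha$ and $\delta f_\alpha$ all vanish. For a removed entry, $\delta d_\alpha$ and $\delta b_\alpha$ vanish.

### B.3 Step 3: the remaining unknowns

What remains of $B\,\delta x=0$ is
$$z\chi_j+\sum_{s\in\mathcal T\cap\mathcal S}H_{js}\delta e_s\equiv0,\qquad j\in\mathcal T, \tag{B.4}$$
where, with sums over the entries in row $j$,
$$\chi_j=\sum_{\text{kept}}\frac{\delta\xi_\alpha}{f_\alpha}+\sum_{\text{removed}}\frac{f_\alpha\delta\xi_\alpha-\xi_\alpha\delta f_\alpha}{f_\alpha^2}.$$
Multiplication by the proper vector $k$ eliminates $\delta e$ and gives $z\sum_jk_j\chi_j\equiv0$.

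The function $\sum_jk_j\chi_j$ is strictly proper. In $k_s\chi_s$, the denominator $f_{ss}$ cancels against the numerator of $k_s$. A common denominator therefore has one factor for each entry in the rows of $\mathcal T$:

- $c_{ss}$ for a diagonal filter;
- $f_\alpha$ for any other kept entry;
- $f_\alpha^2$ for a removed entry.

Since $N_F\ge3$, its degree is at most $2n(\mathcal T)\le\frac23N_F\le N_F-1$. By (F),
$$\sum_jk_j\chi_j=0. \tag{B.5}$$

The poles of a removed entry occur in only one term of (B.5). Hence $f_\alpha\delta\xi_\alpha=\xi_\alpha\delta f_\alpha$. Coprimeness and $\deg\delta f_\alpha<n_\alpha$ give $\delta f_\alpha=0$ and $\delta\xi_\alpha=0$.

For a single-node tree, partial fractions show that the other $\delta\xi_\alpha$ vanish. For any other tree, take a non-root node $s$ that has no incoming selected arc. Then
$$k_s\chi_s=-k_{\pi(s)}H_{\pi(s)s}\,\frac{\delta\xi_{ss}}{c_{ss}}$$
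is the only term of (B.5) that can have poles at the roots of $c_{ss}$. So $\delta\xi_{ss}=0$ and $\chi_s=0$. The roots of $f_{\pi(s)s}$ now occur only in $\chi_{\pi(s)}$, so $\delta\xi_{\pi(s)s}=0$. Delete $s$ and repeat. This shows that all $\delta\xi_\alpha$ vanish.

Finally, the non-root rows of (B.4) form a monic system, so $\delta e=0$. Thus $\delta x=0$, a contradiction.

Step 3 uses only $N\ge N_F-1$. Applied to a kernel vector with $\delta\theta=0$, it proves the second claim of the proposition. ∎

## Appendix C: Proofs of Theorems 1 and 2

### C.1 From the Jacobian to the set of candidates

We need a standard consequence of semialgebraic dimension theory [1].

**Lemma 3.** Let $\Psi$ be a polynomial map and $\phi$ a linear map, both defined on $\mathbb R^d$. One of the following cases holds.

(i) At almost every point, $\phi$ vanishes on $\ker d\Psi$ and takes finitely many values on the fiber of $\Psi$ through that point.

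(ii) At almost every point, $\phi$ does not vanish on $\ker d\Psi$ and takes infinitely many values on that fiber. Moreover, for every Borel function $h$, the set where $h\circ\Psi=\phi$ is null.

*Proof.* Let $d'$ be the maximal rank of $d\Psi$, and let $Z$ be the algebraic set where the rank is lower. The semialgebraic set $\Psi(Z)$ has dimension less than $d'$. Outside $Z$, the map $\Psi$ is locally a submersion onto a manifold of dimension $d'$. Hence $\Psi^{-1}(\Psi(Z))$ is null. Every other fiber is a manifold with finitely many connected components and with tangent space $\ker d\Psi$.

If the maximal rank of $d(\Psi,\phi)$ is also $d'$, then $\phi$ is constant on each of these components. This is case (i).

Otherwise, for some component $\phi_i$, the map $(\Psi,\phi_i)$ has rank $d'+1$ outside a null set. Near any such point there are coordinates in which $\Psi$ depends only on the first $d'$ coordinates and $\phi_i$ is the next one. In these coordinates, the set where $h\circ\Psi=\phi$ lies in the graph of a Borel function, so it is null. This is case (ii). ∎

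Solving the rows of (3) in $\mathcal J$ recursively for $w_{\mathcal J}$ defines a polynomial map $\Psi:(x,w_{\mathcal I})\mapsto w$. Its differential has kernel $\ker D_N\times\{0\}$. The change of variables
$$(\theta,\xi,e)\ \longleftrightarrow\ (x,w_{\mathcal I},\theta_{\mathcal I},\xi_{\mathcal I}) \tag{C.1}$$
is polynomial in both directions, so it preserves null sets.

Apply Lemma 3 with $\phi=\theta_{\mathcal J}$. It shows that $\Theta_N$ is generically finite exactly when, generically, every vector in $\ker D_N$ has $\delta\theta_{\mathcal J}=0$. Together with Proposition 1, this proves Theorem 1(1) and $N_{\min}\le N_F$. Case (ii) gives the last statement of Theorem 2.

### C.2 The remaining bounds of Theorem 2

Let $\mathcal A$ attain $\rho$. The columns for $\theta_{\mathcal A}$, $\xi_{\mathcal A}$ and $e_{\mathcal A\setminus\partial\mathcal A}$ are supported on the $|\mathcal A|N$ rows in $\mathcal A$.

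There are at least $\frac23m(\mathcal A)$ parameter columns among them. If $N<\frac23\rho$, the parameter and noise columns alone outnumber these rows, so they are dependent. The noise columns are independent, since $H_{\mathcal S\mathcal S}$ is monic. Hence some kernel vector has $\delta\theta_{\mathcal J}\ne0$. This proves $N_{\min}\ge\frac23\rho$.

Next let $N_F=\lceil\rho\rceil$ and $N=N_F-1<\rho$. The three groups of columns together outnumber the rows in $\mathcal A$, so they are dependent. By the second claim of Proposition 1, the dependence generically involves $\theta_{\mathcal J}$. Hence $N_{\min}=N_F$. For $p=L-1$, the choice $\mathcal A=\mathcal J$ gives $\rho=N_F=m(\mathcal J)$.

For the last inequality in (4) we use the following theorem of Chen et al. [5]. Consider a directed graph with $\ell$ sinks and nonnegative node demands. The congestion of a node is its demand plus its inflow. Suppose that a splittable flow routes all demands to the sinks with congestion at most $C$ at every node. Then there is such a flow that leaves each node along a single arc and has congestion at most $(1+\ln\ell)C$.

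Apply this to the disturbance graph on $\mathcal J$, with demands $m_j$ and the terminal nodes as sinks. For a node set $\mathcal Z$, let $\mathcal A$ now be the set of nodes all of whose paths to a sink meet $\mathcal Z$. Then $\partial\mathcal A\subseteq\mathcal Z$, so $m(\mathcal A)\le\rho|\mathcal Z|$. By the max-flow min-cut theorem, a splittable flow with congestion at most $\rho$ exists. The flow provided by [5] is a forest, and the congestion at the root of a tree $\mathcal T$ is $m(\mathcal T)$. This proves Theorem 2. ∎

### C.3 Statements 2 and 3 of Theorem 1

In the variables on the right of (C.1), the record does not depend on $\theta_{\mathcal I}$. With the other variables fixed, an estimator can equal $\gamma^\top\theta$ only on a hyperplane of values of $\theta_{\mathcal I}$. Fubini's theorem gives statement 2.

For statement 3, consider the larger observation $(\xi,e_{\mathcal S},w_{\mathcal I})$. The record is the same function of it under $\theta^0$ and under $\theta^N$.

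Let $\hat e(t,\theta)$ consist of $e_{\mathcal S}(t)$ and of the value of $e_{\mathcal I}(t)$ obtained by solving the rows of (3) in $\mathcal I$ at $\theta$. Since $H_a$ is monic, the map from $(e_{\mathcal S},w_{\mathcal I})$ to $\hat e$ has Jacobian determinant one. Moreover, under $\theta^0$, the difference $\hat e(t,\theta^N)-e(t)$ depends only on $\xi$ and on samples before time $t$. The Kullback-Leibler divergence between the two laws of the larger observation therefore equals that between the laws of $\xi$, plus
$$\frac12\sum_{t<N}\mathbb E_{\theta^0}\big\|\Lambda^{-1/2}\big(\hat e(t,\theta^N)-e(t)\big)\big\|^2.$$

The divergence between the laws of $\xi$ is $O(1/N)$. The matrix $H_a$ is block triangular, so $H_{\mathcal I\mathcal I}^{-1}$ is stable. Hence the filters that produce $\hat e$, and their parameter derivatives, are uniformly exponentially stable near $\theta^0$. Their inputs have bounded second moments. Each term in the sum is thus $O(1/N)$, uniformly in $t$, and the divergence is at most a constant $C$.

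Any test between two laws with divergence at most $C$ has error probability at least $\frac14\exp(-C)$ under one of them [14, Theorem 2.2]. The two values of $\gamma^\top\theta$ differ by $\|\gamma_{\mathcal I}\|^2/\sqrt N$. The test that selects the value nearest to $\hat\phi$ gives statement 3. ∎

## Appendix D: Proof of Theorem 3

The proof has two steps:

1. Show that $K(G^0-\tilde G)=0$, where $K$ belongs to the true network.
2. Show that this relation fixes the rows in $\mathcal J$.

The first step compares tangent spaces, as in Connelly's argument for generic global rigidity [6].

### D.1 Step 1

Solving the rows of (3) in $\mathcal J$ for $r_{\mathcal J}$ defines a polynomial map
$$\Omega:(x,w,r_{\mathcal I})\mapsto(w,r).$$
Its image is the set of records that the model set can explain. Its domain has dimension $d=m(\mathcal J)+pN+LN$. As in (C.1), the change of variables from $(\theta,\xi,e,r)$ to $(x,w,r_{\mathcal I},\theta_{\mathcal I},\xi_{\mathcal I})$ preserves null sets.

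By Proposition 1, $d\Omega$ is generically injective. The complex Zariski closure $\mathcal V$ of the image is therefore irreducible of dimension $d$. Generically the record is a smooth point of $\mathcal V$, with tangent space $\operatorname{im}d\Omega$.

A competing model set of no greater complexity gives in the same way a map $\tilde\Omega$ and an irreducible variety $\tilde{\mathcal V}$ of dimension at most $d$. If $\tilde{\mathcal V}\ne\mathcal V$, their intersection is a proper subvariety of $\mathcal V$, which the record generically avoids. There are only countably many competing sets, so we may assume $\tilde{\mathcal V}=\mathcal V$. Then, at every preimage of the record under $\tilde\Omega$,
$$\operatorname{im}d\tilde\Omega\subseteq\operatorname{im}d\Omega.$$

Let $Y_N$ be the left kernel of $D_N(x^0)$, viewed as a space of polynomial rows that are zero on $\mathcal I$. For $y\in Y_N$, relation (B.2) shows that $yH^0=0$, and that the functional
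$$(\delta w,\delta r)\mapsto\langle y,\delta r\rangle-\langle y(I-G^0),\delta w\rangle$$
annihilates $\operatorname{im}d\Omega$. It therefore annihilates $\operatorname{im}d\tilde\Omega$. We vary three groups of arguments of $\tilde\Omega$ in turn.

- Varying $r_{\tilde{\mathcal I}}$ shows that $y$ vanishes on the nonredundant nodes $\tilde{\mathcal I}$ of the competitor.
- Varying the initial states shows that the competitor's denominators in row $j$ divide $y_j$. So $y(I-\tilde G)$ is a polynomial row of degree less than $N$.
- Varying $w$ then gives $y(I-\tilde G)=y(I-G^0)$.

Hence $y(G^0-\tilde G)=0$ for all $y\in Y_N$.

Since $N-1\ge N_F$, both $D_N$ and $D_{N-1}$ generically have full column rank. Thus $\dim Y_N-\dim Y_{N-1}=L-p$. By causality, $Y_{N-1}$ consists of the elements of $Y_N$ whose coefficient of $z^{N-1}$ is zero. So $Y_N$ contains $L-p$ rows with independent coefficients of $z^{N-1}$. These rows are independent over the rational functions, so they span the left kernel of $H^0$. It follows that $K(G^0-\tilde G)=0$.

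### D.2 Step 2

Fix a noise model for which the conclusions of Lemma 1 hold. Consider a column $l$, and let $n$ be the total order of its modules in the rows of $\mathcal J$. For almost all denominators, their poles $\lambda_1,\dots,\lambda_n$ are distinct, and every $K_j$ with $j\in\mathcal J$ is finite and nonzero at each of them.

Let $j(i)$ be the row of the pole $\lambda_i$, and let $\beta_i$ be its residue. For almost all numerators the residues are nonzero. Column $l$ of $KG^0$ is
$$\sum_{i=1}^n\frac{\beta_iK_{j(i)}(z)}{z-\lambda_i},$$
and it has a pole at every $\lambda_i$.

The corresponding modules of $\tilde G$ have total order at most $n$. Each $\lambda_i$ is therefore a simple pole of exactly one of them, say the one in row $\tau(i)\in\mathcal J$, and they have no other poles. Write its residue there as $a_i\beta_i$. Then
$$K_{j(i)}(\lambda_i)=a_iK_{\tau(i)}(\lambda_i),$$
so $a_i$ is determined by $\tau$ and the poles, and does not depend on the numerators. Step 1 now gives
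$$\sum_{i=1}^n\beta_i\,\frac{K_{j(i)}(z)-a_iK_{\tau(i)}(z)}{z-\lambda_i}=0.$$

If $\tau(i)\ne j(i)$ for some $i$, the coefficient of $\beta_i$ is nonzero by Lemma 1. The residues are complex linear coordinates for the numerators, so the numerators must then lie in a proper subspace. There are finitely many maps $\tau$. For almost all numerators we thus have $\tau(i)=j(i)$ and $a_i=1$ for every $i$. This proves the claim for column $l$. ∎

## Appendix E: Proofs of Propositions 2 and 3

**Proposition 2.** We omit the index $N_0$. By Proposition 1, $D(x)$ has full column rank near $x^0$, so its pseudo-inverse is smooth there. Since $\varepsilon(x^0)=0$, the iteration map $F$ satisfies
$$F(x)-x^0=D(x)^\dagger\big(D(x)(x-x^0)-\varepsilon(x)\big).$$
Taylor's theorem gives $\|F(x)-x^0\|\le C'\|x-x^0\|^2$ near $x^0$. This yields the stated bound when $x^{[0]}$ is close enough to $x^0$.

The solution in Step 2 of the algorithm is unique and continuous in $\hat\theta_{\mathcal J}$ near $\theta^0_{\mathcal J}$, where it equals the true $\nu$. This provides the required neighborhood. A strongly consistent estimate eventually stays in it.

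For a perturbed record, the map $F(x,\eta)$ is smooth, with $F(x^0,0)=x^0$ and $\partial_xF(x^0,0)=0$. For small $\eta$, it maps a small ball around $x^0$ into itself with Lipschitz constant at most $\frac12$. Its fixed point lies within $2\|F(x^0,\eta)-x^0\|=O(\|\eta\|)$ of $x^0$. Step 2 is also continuous in $\eta$, so $x^{[0]}$ lies in this ball if the neighborhood and $\eta$ are small enough. ∎

**Proposition 3.** Put
$$\epsilon_a=\begin{bmatrix}H_a^{-1}&0\end{bmatrix}\big((I-G)w-u\big),\qquad \epsilon_b=K\big((I-G)w-u\big).$$
At $\theta^0$, these signals equal $e$ and the added noise, up to decaying transients. The map from $w$ to $(\epsilon_a,\epsilon_b)$ is causal with Jacobian determinant one. The derivative $\delta\epsilon_a(t)$ depends only on the past, and $\delta\epsilon_b(t)$ only on the past and on $e(t)$. With $\bar{\mathbb E}$ the time-averaged expectation, it follows that
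$$\delta\theta^\top M_\sigma\delta\theta=\bar{\mathbb E}\|\Lambda^{-1/2}\delta\epsilon_a\|^2+\sigma^{-2}\,\bar{\mathbb E}\|\delta\epsilon_b\|^2.$$
Since $KH=0$ and the last block of $K$ is constant,
$$\delta\epsilon_b=-K(\delta G\,w+\delta H\,e).$$

If $\delta\theta_{\mathcal J}=0$, then $\delta\epsilon_b=0$, because $K_{\mathcal I}=0$. Stability then gives the upper bound, uniformly for $\sigma\le1$.

For the lower bound, keep only the contribution of $e$ to $\delta\epsilon_b$. Its transfer matrix is, up to sign,
$$K\big(\delta G\,(I-G)^{-1}H+\delta H\big), \tag{E.1}$$
which does not depend on $\sigma$. It remains to show that, for almost all $\theta$, (E.1) vanishes only if $\delta\theta_{\mathcal J}=0$.

Regard (E.1) as a linear function of the coefficients $(\delta d_\alpha,q_\alpha)$ of Lemma 2, for the rows in $\mathcal J$. At $\theta^*$ it is injective. Indeed, Lemma 2 first applies to every tree with more than one node, because its vector $k$ lies in the row space of $K$. Once those rows vanish, (E.1) reduces to (A.2) for each single-node tree.

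The series coefficients of (E.1) are polynomial in $\theta$, so it is injective for almost all $\theta$. Finally, the map from $\delta\theta_{\mathcal J}$ to $(\delta d_\alpha,q_\alpha)$ is injective whenever all pairs $b_\alpha,f_\alpha$ are coprime. ∎
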